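\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.23in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Almost AE solutions to AE solvable interval linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval system of linear equations and inequalities can be AE solvable and yet have no AE solution. We ask how many of its constraints are responsible for this. Consider an AE solvable system in $n$ variables, $k$ of which are free and have an existentially quantified interval coefficient. We prove that every realization of the universal parameters has a solution that is an AE solution to all but at most $2^k(n+1)-1$ constraints, however many constraints there are. The bound is attained whenever $k<n$. The proof rests on a strengthening of the colorful Helly theorem, in which the common point is found inside any prescribed transversal. We also show that if the universal parameters are hidden, then a solution can be found after measuring $O(2^kn^2)$ adaptively chosen constraints. No bound in terms of $n$ and $k$ holds in general when the constraints to be measured are chosen in advance.
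\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When each interval coefficient of a linear system carries a universal or an existential quantifier, there are two natural notions of feasibility. An AE solution \cite{Sha2002} is a single vector that serves all values of the universal parameters. AE solvability \cite{Hla2015} allows the vector to depend on these values. The latter notion was further studied in \cite{Hla2017,LiXia2017}.

Sometimes the two notions agree. Rohn and Kreslov\'a \cite{RohKre1994} proved this for inequalities with universal quantifiers only. Hlad\'{\i}k \cite{Hla2013,Hla2015} extended their result to inequalities in which no free variable has an existential coefficient. He also showed that a single equation, or a single existential coefficient of a free variable, can destroy the equivalence. Robust optimization has a parallel theory, which gives conditions for static solutions to be as good as adjustable ones under constraint-wise uncertainty \cite{BenTal2004,MarHer2018}.

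These results say when the equivalence holds. It seems that nobody has asked by how much it can fail. We measure the failure by the number of constraints to which a solution is not an AE solution. It turns out that this number can be bounded independently of the number of constraints, for every AE solvable system and every value of the universal parameters.

\paragraph*{Notation.}
Intervals and interval vectors are set in bold. The midpoint and the radius of $\iv{a}$ are $a_c$ and $a_\Delta$. Absolute values and inequalities of vectors are taken entrywise. The set of nonnegative combinations of a family of vectors is denoted by $\cone$. The support of a vector is the set of indices of its nonzero entries.

We work with the general system
\begin{align}\label{sys}
\iv{a}_i^Tx\mathrel{\sigma_i}\iv{b}_i,\quad i=1,\dots,m,\qquad x\in X,
\end{align}
where each relation $\sigma_i$ is $=$ or $\leq$, and $X=\{x\in\R^n;\ x_j\geq0\text{ for }j\in J\}$. The variables $x_j$ with $j\notin J$ are \emph{free}. All intervals vary independently, and each of them has one quantifier, which we show as a superscript. Accordingly, $\iv{a}_i=\iv{a}_i^\forall+\iv{a}_i^\exists$ and $\iv{b}_i=\iv{b}_i^\forall+\iv{b}_i^\exists$.

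A free variable is \emph{switching} if at least one of its coefficients is an existential interval of positive radius. Throughout, the switching variables are $x_1,\dots,x_k$, and
$$
N:=2^k(n+1)-1.
$$

\paragraph*{Solution concepts.}
Let $U_i:=\iv{a}_i^\forall\times\iv{b}_i^\forall$ be the box of universal parameters of the $i$th constraint. For $u_i=(a_i^\forall,b_i^\forall)\in U_i$ put
\begin{align*}
S_i(u_i)&:=\{x\in X;\ \exists a_i^\exists\in\iv{a}_i^\exists,\ \exists b_i^\exists\in\iv{b}_i^\exists:\ (a_i^\forall+a_i^\exists)^Tx\mathrel{\sigma_i}b_i^\forall+b_i^\exists\},\\
S_i^\forall&:=\bigcap_{u_i\in U_i}S_i(u_i).
\end{align*}
Thus $S_i^\forall$ is the set of AE solutions to the $i$th constraint. A \emph{scenario} is an element $u=(u_1,\dots,u_m)$ of $U_1\times\dots\times U_m$. We say that
\begin{itemize}
\item $x$ is a \emph{solution} of the scenario $u$ if $x\in S_i(u_i)$ for all $i$,
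\item the system is \emph{AE solvable} if every scenario has a solution,
\item the $i$th constraint is \emph{exceptional} for $x$ if $x\notin S_i^\forall$,
\item $x$ is an \emph{AE solution} if no constraint is exceptional for it.
\end{itemize}
In these terms, the known equivalence reads as follows.

\begin{theorem}[\cite{Hla2015}]\label{thmHla}
If \eqref{sys} consists of inequalities only and $k=0$, then it is AE solvable if and only if it has an AE solution.
\end{theorem}

\paragraph*{Goal.}
Our main result is that every scenario of an AE solvable system has a solution with at most $N$ exceptional constraints (Proposition~\ref{propMain}), and that $N$ is the exact bound for all $0\leq k<n$ (Proposition~\ref{propSharp}). The upper bound follows from a statement about arbitrary convex sets (Proposition~\ref{propHelly}), which may be of independent interest.

Section~\ref{sMeas} deals with the situation in which the scenario is hidden and has to be measured constraint by constraint. For an AE solvable system, $2(n+1)N$ adaptive measurements are enough to find a solution (Proposition~\ref{propAdapt}). Without adaptivity the number is unbounded already for $n=5$ and $k=1$ (Example~\ref{exFixed}).

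%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exceptional constraints for the general case}

\subsection{A pointed colorful Helly theorem}

A \emph{transversal} of families $\mathcal F_1,\dots,\mathcal F_m$ is a choice of one member from each family. The closest earlier result is the colorful Helly theorem of Lov\'asz (see \cite{Bar1982}), in the following form due to Kalai and Meshulam. It is the case of a partition matroid in \cite[Theorem~2.1]{KalMes2005}.

\begin{theorem}[\cite{KalMes2005}]\label{thmKM}
Let $\mathcal F_1,\dots,\mathcal F_m$ be finite nonempty families of convex sets in $\R^n$ such that every transversal has a common point. Then some transversal has a common point that lies in all members of all but at most $n$ of the families.
\end{theorem}

For us, transversals will be scenarios. Theorem~\ref{thmKM} produces one favorable scenario, but the scenario is not ours to choose. We show that ``some transversal'' can be replaced by ``every transversal''. We have not found this among the known extensions of the colorful Helly and Carath\'eodory theorems; see, e.g., \cite{Aro2009,BlaKar2026,KimLew2023}.

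We begin with the dual statement. The idea of varying a linear objective over the nonnegative representations of a vector was used for the colorful Carath\'eodory theorem by Meunier et al.\ \cite{MeuMul2017}. In the proof below, the objective charges each vector for the use of vectors of the same color and a lower level.

\begin{lemma}\label{lmmCar}
Let $h\in\R^w$, and let $g_e\in\R^w$, $e\in E$, be a finite family of vectors. Let each index $e$ have a color $i(e)\in\{1,\dots,m\}$ and a level $s(e)\in\{0,1,2,\dots\}$. Suppose that
\begin{align}\label{hypCar}
h\in\cone\{g_e;\ s(e)=0\text{ or }i(e)\notin I\}
\end{align}
for every set $I$ of at most $w-1$ colors. Then $h=\sum_e\lambda_eg_e$ for some $\lambda\geq0$ in whose support any two indices of the same color have the same level.
\end{lemma}

\begin{proof}
The polyhedron $P:=\{\lambda\in\R^E;\ \lambda\geq0,\ \sum_e\lambda_eg_e=h\}$ is nonempty by \eqref{hypCar} and contains no line. Let $Q$ be the convex hull of its vertices. Define a matrix $B\in\{0,1\}^{E\times E}$ by
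$$
B_{ef}=1\quad\Longleftrightarrow\quad i(f)=i(e)\ \text{ and }\ s(f)<s(e).
$$
We look for $\lambda\in Q$ with $\lambda^TB\lambda=0$. Since $Q$ is compact, it suffices to find a constant $\gamma$ such that for every $\varepsilon>0$ some $\lambda\in Q$ satisfies $\lambda^TB\lambda\leq\varepsilon\gamma$.

For each linearly dependent subfamily of the vectors $g_e$, fix a nontrivial relation $\sum_e\delta_eg_e=0$ supported on it. Choose a vector $c\in\R^E$, $c>0$, outside the finitely many hyperplanes $\sum_e\delta_ec_e=0$. Then, for every $\eta\in\R^w$, the subfamily indexed by those $e$ for which
\begin{align}\label{eqTight}
g_e^T\eta=c_e
\end{align}
is linearly independent. Hence no $\eta$ satisfies more than $w$ of the equations \eqref{eqTight}, and only finitely many $\eta$ satisfy exactly $w$ of them. Let $\gamma$ be an upper bound both for $h^T\eta$ at these finitely many points and for $c^T\mu$ over $\mu\in Q$.

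Let $\varepsilon>0$. Assign to $\lambda\in Q$ the set of minimizers of $(\varepsilon c+B\lambda)^T\mu$ over $\mu\in Q$. This mapping has nonempty convex values and a closed graph, so it has a fixed point $\lambda$ by Kakutani's theorem. The vector $\varepsilon c+B\lambda$ is positive, and therefore its minimum over $P$ is attained at a vertex. Thus $\lambda$ is an optimal solution of the linear program
$$
v:=\min\,\{(\varepsilon c+B\lambda)^T\mu;\ \mu\in P\},
$$
and $\lambda^TB\lambda\leq v$. By duality and complementary slackness, there is $\eta\in\R^w$ such that $v=\varepsilon h^T\eta$ and
$$
\varepsilon g_e^T\eta=\varepsilon c_e+(B\lambda)_e\quad\text{whenever }\lambda_e>0.
$$

Let $I$ be the set of colors occurring in the support of $\lambda$. For each color in $I$, take an index $e$ of this color in the support with the least level. Then $(B\lambda)_e=0$, so $e$ satisfies \eqref{eqTight}. It follows that $|I|\leq w$.

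If $|I|=w$, then $\eta$ satisfies $w$ of the equations \eqref{eqTight}, whence $v=\varepsilon h^T\eta\leq\varepsilon\gamma$.

If $|I|\leq w-1$, then the face
$$
\{\mu\in P;\ \mu_e=0\text{ whenever }i(e)\in I\text{ and }s(e)>0\}
$$
is nonempty by \eqref{hypCar}, so it contains a vertex $\mu$ of $P$. If $\mu_e>0$, then $s(e)=0$ or $i(e)\notin I$, and in both cases $(B\lambda)_e=0$. Therefore $v\leq(\varepsilon c+B\lambda)^T\mu=\varepsilon c^T\mu\leq\varepsilon\gamma$.
\end{proof}

Two classical results are special cases of Lemma~\ref{lmmCar}. Taking $w$ colors, each with $h$ in its cone, and pairwise distinct positive levels gives the conic colorful Carath\'eodory theorem of B\'ar\'any \cite{Bar1982}. Next, let $R$ be a positive $w\times w$ matrix and $h=(1,\dots,1)^T$. Let color $i$ consist of the negative of the $i$th unit vector at level $0$ and of the $i$th column of $R$ at level $1$. Then \eqref{hypCar} holds, and we obtain $y\geq0$ with $Ry\geq h$ and $y^T(Ry-h)=0$. After normalization, $y$ is a symmetric Nash equilibrium of the symmetric game with cost matrix $R$. This explains why a fixed point theorem appears in the proof. A different link between colorful problems and equilibria was found in \cite{MeuSar2014}.

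We state the primal version for $K$ alternative systems of convex sets, because the sets $S_i(u_i)$ are convex only orthant by orthant. The case $K=1$ is the announced strengthening of Theorem~\ref{thmKM}.

\begin{proposition}\label{propHelly}
Let $V_1,\dots,V_m$ be finite nonempty sets and $V:=V_1\times\dots\times V_m$. Let a convex set $C_i^z(s)\subseteq\R^n$ be given for each $z=1,\dots,K$, each $i=1,\dots,m$ and each $s\in V_i$. Suppose that for every $t\in V$ there is $z$ with $\bigcap_iC_i^z(t_i)\neq\emptyset$. Then for every $t^*\in V$ there are $z$ and a point $x\in\bigcap_iC_i^z(t^*_i)$ such that
$$
x\in\bigcap_{s\in V_i}C_i^z(s)
$$
for all but at most $K(n+1)-1$ indices $i$.
\end{proposition}

\begin{proof}
For each $t\in V$ pick one point witnessing the assumption, and replace every set $C_i^z(s)$ by the convex hull of the picked points that it contains. The sets can only shrink, and the assumption is preserved. Thus we may suppose that each $C_i^z(s)$ is described by finitely many inequalities $\alpha^Tx\leq\beta$. Label the elements of $V_i$ by $0,1,2,\dots$ so that $t_i^*=0$.

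Put $w:=K(n+1)$ and split $\R^w$ into $K$ blocks of length $n+1$. Let $h$ have all blocks equal to $(0,\dots,0,-1)$. With each inequality $\alpha^Tx\leq\beta$ in the description of $C_i^z(s)$, associate an index $e$ of color $i$ and level $s$. Let $g_e$ have $(\alpha,\beta)$ in the $z$th block and zeros elsewhere. A set $E'$ of indices determines $K$ systems of inequalities, one for each $z$. By the Farkas lemma, applied in each block, $h\in\cone\{g_e;\ e\in E'\}$ if and only if all $K$ systems are unsolvable.

Suppose that the conclusion fails, and let $|I|\leq w-1$. For each $z$, the inequalities of block $z$ that have level $0$ or a color outside $I$ are then unsolvable, since a solution would be the desired point. So \eqref{hypCar} holds. Take $\lambda$ from Lemma~\ref{lmmCar}. Let $t_i$ be the common level of the indices of color $i$ in its support, and let $t_i:=0$ if there are none. Then $h\in\cone\{g_e;\ s(e)=t_{i(e)}\}$, so $\bigcap_iC_i^z(t_i)=\emptyset$ for every $z$. This contradicts the assumption.
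\end{proof}

\subsection{The upper bound}

For $u_i=(a_i^\forall,b_i^\forall)\in U_i$ and $x\in\R^n$ denote
$$
r_i(u_i,x):=\big(a_i^\forall+(a_i^\exists)_c\big)^Tx-b_i^\forall-(b_i^\exists)_c,\qquad
\rho_i(x):=(a_i^\exists)_\Delta^T|x|+(b_i^\exists)_\Delta .
$$
As the existential parameters vary, the residual of the $i$th constraint runs through the interval with midpoint $r_i(u_i,x)$ and radius $\rho_i(x)$. This gives the Oettli--Prager and Gerlach descriptions (see \cite{Fie2006}): a vector $x\in X$ belongs to $S_i(u_i)$ if and only if
\begin{align}\label{eqOP}
|r_i(u_i,x)|\leq\rho_i(x)\ \text{ for an equation},\qquad
r_i(u_i,x)\leq\rho_i(x)\ \text{ for an inequality}.
\end{align}
The set $X$ is covered by the $2^k$ polyhedra
$$
O_z:=\{x\in X;\ z_jx_j\geq0,\ j=1,\dots,k\},\qquad z\in\{\pm1\}^k.
$$
We need two consequences of \eqref{eqOP}. First, $\rho_i$ is affine on $O_z$, so the sets $S_i(u_i)\cap O_z$ and $S_i^\forall\cap O_z$ are convex. Second, $r_i$ is affine in $u_i$, so $x\in S_i^\forall$ as soon as $x\in S_i(s)$ for all vertices $s$ of the box $U_i$.

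\begin{proposition}\label{propMain}
The system \eqref{sys} is AE solvable if and only if every scenario has a solution with at most $N=2^k(n+1)-1$ exceptional constraints.
\end{proposition}

\begin{proof}
The ``if'' part is trivial. Let \eqref{sys} be AE solvable and let $u$ be a scenario. Let $V_i$ consist of $u_i$ and the vertices of $U_i$, and put $C_i^z(s):=S_i(s)\cap O_z$ for $s\in V_i$ and $z\in\{\pm1\}^k$. Every $t\in V_1\times\dots\times V_m$ is a scenario, so it has a solution in some $O_z$. Apply Proposition~\ref{propHelly} with $K=2^k$ and $t^*=u$. We get a solution $x$ of $u$ such that, for all but at most $N$ indices $i$, it lies in $S_i(s)$ for every vertex $s$ of $U_i$. For these indices, $x\in S_i^\forall$.
\end{proof}

\subsection{Attainment of the bound}

For $k=0$, the bound $N=n$ is attained by the system $x_j=[0,1]^\forall$, $j=1,\dots,n$. In the construction below, each further orthant contributes $n+1$ more exceptional constraints.

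\begin{proposition}\label{propSharp}
Let $0\leq k<n$. There is an AE solvable system of $N$ constraints in $n$ variables, $k$ of them switching, and a scenario $u$ such that all $N$ constraints are exceptional for every solution of $u$.
\end{proposition}

\begin{proof}
The variables are $x_1,\dots,x_{n-1},y$, all of them free. Put $L:=6k+3$. The system contains the $n$ equations
\begin{subequations}\label{exEq}
\begin{align}
x_j-[0,1]^\forall\, y&=[-L,2]^\exists,\quad j=1,\dots,n-1,\label{exEq1}\\
y+\sum_{j=1}^k[-3,3]^\exists\, x_j&=[0,2L]^\forall.\label{exEq2}
\end{align}
\end{subequations}
Denote their universal parameters by $\alpha_j\in[0,1]$ and $\beta\in[0,2L]$. By \eqref{eqOP}, they express that
\begin{align}\label{exEqOP}
-L\leq x_j-\alpha_jy\leq2\quad(j=1,\dots,n-1),\qquad |y-\beta|\leq3\sum_{j=1}^k|x_j|.
\end{align}

Let $Z:=\{\pm1\}^k\setminus\{(1,\dots,1)\}$. If $k=0$, then $Z$ is empty and everything concerning it below is void. For $z\in Z$, let $W_z$ be the box given by
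$$
-1\leq y\leq-\tfrac12,\qquad
x_j\in\begin{cases}[-L,-L+1]&\text{if }j\leq k\text{ and }z_j=-1,\\ [\frac12,1]&\text{otherwise.}\end{cases}
$$
Every point of $W_z$ satisfies \eqref{exEqOP} for all values of $\alpha$ and $\beta$. Indeed, $x_j\leq x_j-\alpha_jy\leq x_j+1$. Further, $|y-\beta|\leq2L+1\leq3(L-1)$ since $L\geq9$, and $|x_j|\geq L-1$ for some $j\leq k$.

Choose an $n$-dimensional simplex in $W_z$ with vertices $q_{z,0},\dots,q_{z,n}$, and let $\varphi_{z,0},\dots,\varphi_{z,n}$ be its barycentric coordinates. These are affine functions on $\R^n$ with sum $1$, and $\varphi_{z,l}$ equals $1$ at $q_{z,l}$ and $0$ at the other vertices. Let $G\geq1$ bound all the functions $|\varphi_{z,l}|$ on the cube $[-3L,3L]^n$, which contains every point considered below. Put
$$
M:=G+2L,\qquad T:=G+4kM.
$$
For each $z\in Z$ and $l=0,\dots,n$, the system contains the inequality
\begin{align}\label{exIneq}
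\varphi_{z,l}(x,y)+[0,T]^\forall\, y+\sum_{j=1}^k\big(Mz_j+[-M,M]^\exists\big)x_j\leq0.
\end{align}
If its universal parameter is $\tau_{z,l}\in[0,T]$, it expresses that
\begin{align}\label{exIneqOP}
\varphi_{z,l}(x,y)+\tau_{z,l}\,y-M\pi_z(x)\leq0,\qquad\text{where }\ \pi_z(x):=\sum_{j=1}^k(|x_j|-z_jx_j).
\end{align}
There are $n+(2^k-1)(n+1)=N$ constraints altogether, and the switching variables are exactly $x_1,\dots,x_k$.

First we show that the system is AE solvable. Suppose that $\tau_{z,l}\geq2$ for some $(z,l)$. We claim that $q_{z,l}$ is a solution. It satisfies \eqref{exEqOP} because it lies in $W_z$. At this point $y\leq-\frac12$, so the left-hand side of \eqref{exIneqOP} is at most $1-1=0$ for the pair $(z,l)$, and it is nonpositive for the pairs $(z,l')$ with $l'\neq l$. For the pairs $(z',l')$ with $z'\neq z$ we have $\pi_{z'}\geq1$, so it is at most $G-M<0$.

Suppose now that $\tau_{z,l}<2$ for all $(z,l)$. Put $y:=\beta$ and $x_j:=1+\alpha_j\beta$. Then \eqref{exEqOP} holds. Since $\pi_z(x)\geq2$ for each $z\in Z$, the left-hand side of \eqref{exIneqOP} is at most $G+4L-2M<0$. So every scenario has a solution.

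Finally, let $(x,y)$ be any solution of the scenario $\alpha=0$, $\beta=2L$, $\tau=0$. It cannot lie in $O_z$ with $z\in Z$, because then $\pi_z(x)=0$ and summing \eqref{exIneqOP} over $l$ gives $1\leq0$. Hence $x_1,\dots,x_k>0$. From \eqref{exEqOP} we get $-L\leq x_j\leq2$ for all $j$, and then $|y-2L|\leq6k$. Thus
$$
L+3\leq y\leq3L,\qquad \pi_z(x)\leq4k\ \text{ for all }z\in Z.
$$
The $j$th equation \eqref{exEq1} fails for $\alpha_j=1$, as $x_j-y\leq-L-1$. The equation \eqref{exEq2} fails for $\beta=0$, as $y>6k$. Each inequality \eqref{exIneq} fails for $\tau_{z,l}=T$, as the left-hand side of \eqref{exIneqOP} is then at least $-G+3T-4kM=2T>0$. So all constraints are exceptional.
\end{proof}

Equations account only for a small part of this bound. Fix $\alpha=0$ and $\beta=2L$, and replace \eqref{exEq} by the inequalities $-L\leq x_j\leq2$ and $\pm(y-2L)+\sum_{j=1}^k[-3,3]^\exists x_j\leq0$. The same proof shows that, for $k<n$, an AE solvable system of inequalities alone can force $(2^k-1)(n+1)=N-n$ exceptional constraints.

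\subsection{Special cases}

The case $k=0$ is the class for which AE solvability was characterized in \cite{Hla2015}. Here we can also say which constraints are exceptional, and we obtain an extension of Theorem~\ref{thmHla} to systems with equations.

\begin{corollary}\label{corConvex}
Let \eqref{sys} be AE solvable and $k=0$. Then every scenario has a solution that is an AE solution to all the inequalities and to all but at most $n$ of the equations.
\end{corollary}

\begin{proof}
Fix arbitrary values $t_i\in U_i$ for the equations. Since $k=0$, each of the sets $S_i(t_i)$ is described within $X$ by two real linear inequalities. Together with the interval inequalities of \eqref{sys}, they form an AE solvable system, which has an AE solution by Theorem~\ref{thmHla}. Thus the sets $S_i(t_i)$ for the equations and the sets $S_i^\forall$ for the inequalities have a common point. Now apply Proposition~\ref{propHelly} with $K=1$. Treat the equations as in the proof of Proposition~\ref{propMain}, and represent each inequality by the single convex set $S_i^\forall$.
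\end{proof}

We list several further consequences. The first two follow from Corollary~\ref{corConvex}, and the third one from Proposition~\ref{propMain}.
\begin{itemize}
\item
If a mixed system is strongly solvable (all quantifiers are universal), then each realization has a solution that is a strong solution to all the inequalities and to all but at most $n$ equations.
\item
Suppose that for each $A\in\iv{A}$ there is $x\in\R^n$ with $Ax\in\iv{b}$. Then for each $A\in\iv{A}$ this $x$ can be chosen to be a tolerable solution to all but at most $n$ equations of $\iv{A}x=\iv{b}$.
\item
Every AE solvable system has an AE solution once at most $N$ suitable constraints are deleted.
\item
Consider two-stage robust constraints $f_i(u_i,z,x)\leq0$ with recourse $(z,x)\in\{0,1\}^k\times\R^n$. Let the parameters $u_i$ range independently over polytopes, and let each $f_i$ be convex in $x$ and, separately, convex in $u_i$. If every scenario has a feasible recourse, then every scenario has one that is robustly feasible for all but at most $2^k(n+1)-1$ constraints. The proof of Proposition~\ref{propMain} applies with $C_i^z(s)=\{x;\ f_i(s,z,x)\leq0\}$.
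\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Measuring the universal parameters}\label{sMeas}

Suppose that the intervals are known, while the scenario $u$ is fixed but hidden. \emph{Measuring} the $i$th constraint reveals $u_i$. After a set $I$ of constraints has been measured, the vectors guaranteed to solve $u$ are exactly those in
$$
\bigcap_{i\in I}S_i(u_i)\cap\bigcap_{i\notin I}S_i^\forall .
$$
We call $I$ \emph{sufficient} for $u$ if this set is nonempty. By Proposition~\ref{propMain}, each scenario of an AE solvable system has a sufficient set of size at most $N$. This set, however, depends on the scenario, which we do not know.

\subsection{When the measurements are fixed in advance}

One might hope for a small set that is sufficient for all scenarios. The following example shows that no bound in terms of $n$ and $k$ exists, even for inequalities.

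\begin{example}\label{exFixed}
We use five free variables $(x,y_1,y_2,y_3,y_4)$. Consider the squares
\begin{align*}
\Pi_+&:=\{(1,y_1,y_2,1,1);\ y_1,y_2\in[\tfrac12,2]\},\\
\Pi_-&:=\{(-1,-1,-1,y_3,y_4);\ y_3,y_4\in[-2,-\tfrac12]\}.
\end{align*}
Their union is described by real inequalities for its convex hull together with $[-1,1]^\exists x\leq-1$. Abbreviate $p:=y_2-y_3+1$ and $q:=y_1-y_4+1$. On either square, $(p,q)$ is a pair of coordinates ranging over $[\frac12,2]^2$. Take any number of distinct values $c_1,\dots,c_\ell\in[\frac12,2]$, and add the inequalities
\begin{gather}
sy_1\leq y_3,\quad ty_2\leq y_4,\label{exPtr}\\
c_ip+q/c_i\geq2+\xi_ix,\quad i=1,\dots,\ell,\label{exRows}
\end{gather}
with universal parameters $s,t\in[\frac12,2]$ and $\xi_i\in[-\delta,\delta]$. The only switching variable is $x$.

To specify $\delta$, put $\psi_i:=c_is+t/c_i$. Then $\psi_i\geq2\sqrt{st}$, with equality only if $t/s=c_i^2$. Hence $\psi_i\psi_j/(st)>4$ for $i\neq j$. By compactness, there is $\delta\in(0,1)$ such that $\psi_i\psi_j/(st)\geq(2+\delta)^2$ for all $i\neq j$ and all $s,t\in[\frac12,2]$.

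The inequalities \eqref{exPtr} read $p\leq s$, $q\leq t$ on $\Pi_-$, and $p\leq1/t$, $q\leq1/s$ on $\Pi_+$. So the left-hand sides of \eqref{exRows} are maximized simultaneously, and their maxima are $\psi_i$ on $\Pi_-$ and $\psi_i/(st)$ on $\Pi_+$. An unsolvable scenario would thus have indices $i,j$ with $\psi_i<2-\xi_i$ and $\psi_j/(st)<2+\xi_j$, whence
$$
\psi_i\psi_j/(st)<(2-\xi_i)(2+\xi_j).
$$
For $i=j$ this gives $4<4-\xi_i^2$, and for $i\neq j$ it contradicts the choice of $\delta$. Therefore the system is AE solvable.

If $s=1/c_i$ and $t=c_i$, then every solution satisfies $c_ip+q/c_i\leq2$. It violates the $i$th inequality \eqref{exRows} for the value $\xi_i=\delta x$, so this inequality is exceptional. Consequently, a set sufficient for all scenarios contains all $\ell$ inequalities \eqref{exRows}.
\end{example}

\subsection{Adaptive measurements}

The situation changes if each measurement may depend on the results of the previous ones. We will use the following matching theorem of Haxell.

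\begin{theorem}[\cite{Hax1995}]\label{thmHax}
Let $\mathcal H_z$, $z\in Z$, be finitely many families of nonempty subsets of a finite set, each subset having at most $w$ elements. Suppose that one cannot choose pairwise disjoint sets $H_z\in\mathcal H_z$, $z\in Z$. Then there are a nonempty $Z'\subseteq Z$ and a set of at most $(2w-1)(|Z'|-1)$ elements that meets every member of $\bigcup_{z\in Z'}\mathcal H_z$.
\end{theorem}

Our procedure has two phases. The first one finds an orthant in which a solution is sure to exist. It adapts the argument that bounds the depth of decision trees by certificate sizes \cite{BluImp1987}. The second one combines Proposition~\ref{propHelly} with the progress argument of Clarkson \cite{Cla1995}. We count measurements only and make no claim on the running time.

\begin{proposition}\label{propAdapt}
Let \eqref{sys} be AE solvable. There is an adaptive procedure that finds a solution of any hidden scenario after measuring at most
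$$
(2n+1)(n+1)(2^k-1)+n(n+1)\leq2(n+1)N
$$
constraints.
\end{proposition}

\begin{proof}
Let $u$ be the hidden scenario and let $I$ be the set of constraints measured so far. Put $D_z:=O_z\cap\bigcap_{i\in I}S_i(u_i)$.

\emph{First phase.} A partial scenario $p$ assigns values $p_i\in U_i$ to the constraints $i$ in some set disjoint from $I$, called its domain. We say that $p$ \emph{blocks} $z$ if no point of $D_z$ lies in all the sets $S_i(p_i)$. It is a \emph{minimal blocker} of $z$ if, moreover, no proper restriction of $p$ blocks $z$. Let $\mathcal H_z$ be the family of domains of the minimal blockers of $z$. By Helly's theorem, applied to the convex sets $D_z\cap S_i(p_i)$, its members have at most $n+1$ elements. The phase ends as soon as $\mathcal H_z$ has no members for some $z$.

Otherwise, let $d_z$ be the largest size of a member of $\mathcal H_z$, and put $Z:=\{z;\ d_z>0\}$. For $z\notin Z$ the set $D_z$ is empty, and for $z\in Z$ all members of $\mathcal H_z$ are nonempty. There are no pairwise disjoint sets $H_z\in\mathcal H_z$, $z\in Z$. Indeed, the corresponding blockers and the measured values would extend to a scenario with no solution in any $O_z$. By Theorem~\ref{thmHax} with $w=n+1$, there are a nonempty $Z'\subseteq Z$ and a set $F$ of unmeasured constraints that meets every member of $\mathcal H_z$ for $z\in Z'$, and satisfies
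$$
|F|\leq(2n+1)(|Z'|-1)\leq(2n+1)(1-2^{-k})|Z'|.
$$
We measure $F$ and start the next round.

Let $p'$ be a minimal blocker of some $z$ after this measurement. Then $p'$, extended by the values $u_i$, $i\in F$, blocked $z$ before the measurement. So this extension has a restriction $p$ that was a minimal blocker. Deleting $F$ from the domain of $p$ leaves a restriction of $p'$ that blocks $z$ now, and by minimality it is $p'$ itself. Hence every member of the new family $\mathcal H_z$ has the form $H\setminus F$ with $H$ in the old family.

It follows that, while the phase lasts, no $d_z$ increases, and $d_z$ strictly decreases whenever $z\in Z'$. Each $z$ therefore belongs to $Z'$ in at most $n+1$ rounds, and the sizes $|Z'|$ sum to at most $2^k(n+1)$. Thus the phase ends, having used at most $(2n+1)(n+1)(2^k-1)$ measurements.

\emph{Second phase.} Take $z$ that has no blocker. Let $D$ be the set $D_z$ at the end of the first phase, and let $Y$ be the set of constraints unmeasured at that moment. Then $D$ is convex, and
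$$
D\cap\bigcap_{i\in Y}S_i(t_i)\neq\emptyset\quad\text{for all values }t_i\in U_i,\ i\in Y.
$$
If $Y$ is empty, we output any point of $D$. Otherwise, apply Proposition~\ref{propHelly} with $K=1$ to the sets $D\cap S_i(s)$, $i\in Y$, where $s$ is $u_i$ or a vertex of $U_i$. It gives a solution $x^*\in D$ of $u$ with at most $n$ exceptional constraints in $Y$. This point is used only in the analysis.

For $i\in Y$, put $C_i:=D\cap S_i(u_i)$ if the $i$th constraint has already been measured, and $C_i:=D\cap S_i^\forall$ otherwise. If the sets $C_i$ have a common point, then it solves $u$, and we output it. If not, Helly's theorem gives at most $n+1$ of them with an empty intersection. We measure the corresponding constraints that are still unmeasured, and repeat.

In each such round, $x^*$ lies outside one of the selected sets $C_i$. Since $x^*\in D\cap S_i(u_i)$, the $i$th constraint was unmeasured and is exceptional for $x^*$. Hence there are at most $n$ rounds, and they use at most $n(n+1)$ measurements.

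The inequality in the statement follows from $N=(n+1)(2^k-1)+n$.
\end{proof}

For $k<n$, Proposition~\ref{propSharp} shows that every procedure needs at least $N$ measurements in the worst case. So the bound is then optimal up to a factor of $2(n+1)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Every scenario of an AE solvable system has a solution that is an AE solution to all but at most $N=2^k(n+1)-1$ constraints, and for $k<n$ this number cannot be lowered. A solution of a hidden scenario can be found with at most $2(n+1)N$ adaptive measurements.

Three quantitative questions are left open. For $k=n$, we only know that the best bound lies between $2^{n-1}(n+1)-1$ and $N$; the lower estimate comes from adding the redundant inequality $[-1,1]^\exists y\leq0$ to the system of Proposition~\ref{propSharp} with $k=n-1$. For inequalities alone and $1\leq k<n$, the best bound lies between $N-n$ and $N$. Finally, we do not know whether $O(N)$ adaptive measurements always suffice.

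\end{document}
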